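# Linear Classification with Monotonicity Constraints: Convex Risk and Efficient Learning for Gaussian Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity constraints are usually valued for reducing the hypothesis space. We show that they also reduce the computational cost of learning. Suppose that the label increases with the attributes in the sense of stochastic dominance, and that the $m$ attributes are Gaussian with known mean and known nonnegative covariances. Then the 0-1 risk of hyperplanes through the mean, and the rank risk of linear scores, are geodesically convex functions of the nonnegative weight vector. Both can be minimized to within $\varepsilon$ in polynomial time, even when no linear model is correct. For arbitrary thresholds, we come within $\varepsilon$ of the best linear classifier in time $m^{O(\log^2(1/\varepsilon))}$, with an output that need not be linear or monotone, and we prove a statistical query lower bound of $m^{\Omega(\log(1/\varepsilon))}$. Without monotonicity, both classification problems have statistical query complexity $m^{\Theta(1/\varepsilon^2)}$. An approximate form of the convexity holds for arbitrary independent attributes and centered ensembles of short monotone rules, provided that the rules have moderate coverage and their weight is spread over the attributes.

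## 1. Introduction

An expert who cannot write down a formula for the class label can often say in which direction each attribute moves it. A larger income should not lower a credit rating, and a better grade should not harm a candidate. Knowledge of this kind has been built into decision rules (Greco et al., 2001), trees (Potharst & Feelders, 2002) and neural networks (Sill, 1998).

Kotłowski and Słowiński (2009) treat it as an assumption on the distribution, namely stochastic dominance. They give two reasons for using it: the hypothesis space shrinks, and the model becomes acceptable to the expert. They also prove that a rule ensemble is close to the Bayes risk if it separates the monotonized data with a large margin. This leaves open whether monotonicity helps to *find* the best model in a simple class when no such model describes the data exactly.

Without assumptions on the labels, that task is hard already for linear classifiers and $m$ independent Gaussian attributes. Polynomial regression comes within $\varepsilon$ of the best linear classifier in time $m^{O(1/\varepsilon^2)}$ (Kalai et al., 2008; see Diakonikolas et al., 2021). The exponent is optimal for statistical query algorithms, even for hyperplanes through the origin (Diakonikolas et al., 2021), and there are similar cryptographic lower bounds (Diakonikolas et al., 2023; Huang & Juba, 2026). Assuming that the Bayes classifier is itself such a hyperplane still leaves a statistical query lower bound of $m^{\Omega(\log(1/\varepsilon))}$ (Diakonikolas et al., 2022). The corresponding ranking problem, maximum rank correlation (Han, 1987), has a nonconcave empirical objective and is solved exactly by integer programming (Shin & Todorov, 2021).

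In this paper we give a third, computational, reason for using monotonicity. We assume Gaussian attributes with known mean and known nonnegative covariances. We first show that stochastic dominance makes the 0-1 risk of hyperplanes through the mean convex on the nonnegative part of the sphere, and that a converse holds. This gives a polynomial-time algorithm for classification and for ranking. We then prove an approximate version for rule ensembles with evenly spread weights on independent, not necessarily Gaussian, attributes. Finally, we treat arbitrary thresholds and several classes. The table summarizes the binary Gaussian case, with all lower bounds in the statistical query model.

| Assumption on the labels | Hyperplanes through the mean | Arbitrary threshold |
|---|---|---|
| None | $m^{\Theta(1/\varepsilon^2)}$ | $m^{\Theta(1/\varepsilon^2)}$ |
| Bayes classifier in the class | $m^{\Omega(\log(1/\varepsilon))}$ | $m^{\Omega(\log(1/\varepsilon))}$ |
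| Stochastic dominance (this paper) | $\mathrm{poly}(m,1/\varepsilon)$ | $m^{O(\log^2(1/\varepsilon))}$ and $m^{\Omega(\log(1/\varepsilon))}$ |

Smoothing the 0-1 loss goes back to Horowitz (1992). Gradient methods for smoothed losses have been analyzed by showing that the gradient is correlated with a target direction (Diakonikolas et al., 2020; Wang et al., 2026). For arbitrary labels, this gives a constant multiple of the optimal risk, whereas convexity gives the optimal risk itself. Our use of one distinguished direction in Section 6 is related to the special regressor of Lewbel (2000), but here the direction must be learned.

## 2. Problem Statement

Let $(x,y)$ be a random pair with $x\in\mathbb R^m$, $m\ge2$, and $y\in\{1,\dots,K\}$. We write $x\succeq x'$ if $x_j\ge x'_j$ for all $j$. Following Kotłowski and Słowiński (2009), the distribution is *monotonically constrained* if, for all $k$ and all $x,x'\in\mathbb R^m$,

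$$x\succeq x'\ \Longrightarrow\ P(y\ge k\mid x)\ge P(y\ge k\mid x').\tag{1}$$

We assume nothing else about the labels. In the binary case we take $y\in\{-1,1\}$, and (1) says that $g(x)=\mathbb E[y\mid x]$ is monotone. For a real-valued score $f$, put

$$C(f)=\mathbb E[g(x)\operatorname{sgn}f(x)].$$

The 0-1 risk of $\operatorname{sgn}f$ is $(1-C(f))/2$, where a tie counts as half an error. We write $C(w)$ when $f(x)=w\cdot x$. The *gain* of a set $A$ is $\Gamma(A)=\mathbb E[g(x)\mathbb 1_A(x)]$. The classifier that is positive exactly on $A$ has risk $P(y=1)-\Gamma(A)$.

For any $K$, the *rank risk* of $f$ is the probability that two independent objects have different labels and are ordered wrongly by $f$. With ties counted as before, it equals

$$\tfrac12P(y\ne y')-\tfrac12\mathbb E\big[\operatorname{sgn}(y-y')\operatorname{sgn}(f(x)-f(x'))\big].$$

By (1), $\mathbb E[\operatorname{sgn}(y-y')\mid x,x']$ is nondecreasing in $x$ and nonincreasing in $x'$.

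Except in Section 5, our algorithms use the following assumption, in which the known mean has been subtracted.

**(G)** $x\sim N(0,\Sigma)$, where $\Sigma$ is known, positive definite, and has nonnegative entries.

Under (G), the vectors $z=(x-x')/\sqrt2$ and $(x+x')/\sqrt2$ are independent and distributed as $x$. Hence $\mathbb E[\operatorname{sgn}(y-y')\mid z]$ is monotone in $z$. Linear ranking is therefore a special case of maximizing $C(w)$, with labels in $\{-1,0,1\}$. Lemma 1 and Sections 3–5 use only $|y|\le1$, so they cover both problems.

Under (G) we always replace $x$ by $\Sigma^{-1/2}x$, which is standard Gaussian. The nonnegative weight vectors then form the cone $\mathcal W=\Sigma^{1/2}\mathbb R_+^m$. Since $\Sigma$ has nonnegative entries,

$$g(x+w)\ge g(x)\quad\text{and}\quad w\cdot w'\ge0\qquad\text{for all }w,w'\in\mathcal W.\tag{2}$$

We write $\Pi$ for the projection onto $\mathcal W$. It satisfies $|\Pi v|\le|v|$ and $w\cdot\Pi v\ge w\cdot v$ for $w\in\mathcal W$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Running times count real arithmetic operations and evaluations of these functions; $\Pi$ is computed by convex quadratic programming.

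A two-point symmetrization shows that nonnegative weights lose nothing.

**Lemma 1.** *Under (1) and (G), for each $t$ the maximum of $\Gamma(\{w\cdot x\ge t\})$ over all unit vectors $w$ is attained in $\mathcal W$.*

*Proof.* Among the maximizers, choose $w$ with the largest inner product with $\Sigma^{1/2}(1,\dots,1)$, and let $H$ be its halfspace. If $w\notin\mathcal W$, then $w\cdot e<0$ for some normalized column $e$ of $\Sigma^{-1/2}$. Along $e$, the function $g$ is nondecreasing and $\mathbb 1_H$ is nonincreasing. For the reflection $Rx=x-2(e\cdot x)e$, this gives

$$\Gamma(RH)-\Gamma(H)=\tfrac12\mathbb E\big[(g(Rx)-g(x))(\mathbb 1_H(x)-\mathbb 1_H(Rx))\big]\ge0.$$

So $Rw$ is also a maximizer. Its inner product with $\Sigma^{1/2}(1,\dots,1)$ is larger, a contradiction. □

## 3. Convexity of the Risk

By the *arc* between two linearly independent unit vectors we mean the shorter arc of their great circle, traversed at constant speed. A function is *geodesically concave* on a set of unit vectors if it is concave along every arc in that set. Geodesic convexity is defined in the same way.

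**Theorem 1.** *Let $g\colon\mathbb R^m\to[-1,1]$ be Borel measurable.*

*(a) Suppose that the distribution of $x$ is rotation invariant and that $g$ is nondecreasing along two linearly independent unit vectors. Then $C$ is concave on the arc between them. In particular, under (1) and (G), the 0-1 risk and the rank risk of $w\cdot x$ are geodesically convex on the unit vectors of $\mathcal W$.*

*(b) Let $x$ be standard Gaussian. The functions $w\mapsto\mathbb E[g(\mu+\sigma x)\operatorname{sgn}(w\cdot x)]$, for $\mu\in\mathbb R^m$ and $\sigma>0$, are all geodesically concave on the nonnegative unit vectors if and only if $g$ agrees almost everywhere with a monotone function.*

*Proof.* (a) In the plane of the arc write $w_\theta=(\cos\theta,\sin\theta)$, with the arc corresponding to $0\le\theta\le\alpha$. Each vector on the arc is a nonnegative combination of the endpoints.

Condition on the component $x^\perp$ of $x$ orthogonal to this plane and on the length $\rho$ of its component in the plane. The remaining angle is uniform. With $\gamma(\beta)=g(x^\perp+\rho w_\beta)$ and $\rho>0$, the conditional value of $C(w_\theta)$ is

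$$\frac1\pi\int_{\theta-\pi/2}^{\theta+\pi/2}\gamma(\beta)\,d\beta-\frac1{2\pi}\int_0^{2\pi}\gamma(\beta)\,d\beta .$$

This is an indefinite integral of $\frac1\pi\big[\gamma(\theta+\frac\pi2)-\gamma(\theta-\frac\pi2)\big]$. Now

$$\frac{d}{d\theta}w_{\theta+\pi/2}=-w_\theta,\qquad \frac{d}{d\theta}w_{\theta-\pi/2}=w_\theta .$$

Thus $\gamma(\theta+\frac\pi2)$ is nonincreasing on $[0,\alpha]$, and $\gamma(\theta-\frac\pi2)$ is nondecreasing there. The conditional value is therefore concave. For $\rho=0$ it is zero. Taking expectations proves (a).

(b) Sufficiency follows from (a). For necessity, average over $\mu$. This transfers the concavity property to the convolution $g_\delta$ of $g$ with $N(0,\delta^2I)$, which is smooth with bounded derivatives. As $\sigma\to0$,

$$\sigma^{-1}\mathbb E[g_\delta(\mu+\sigma x)\operatorname{sgn}(w\cdot x)]\longrightarrow\sqrt{2/\pi}\;w\cdot\nabla g_\delta(\mu).$$

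The limit is geodesically concave. The second derivative of a linear function along a unit-speed arc is minus the function itself, so $w\cdot\nabla g_\delta(\mu)\ge0$ for all nonnegative $w$. Each $g_\delta$ is thus monotone. So is $\limsup_n g_{1/n}$, which equals $g$ almost everywhere. □

## 4. Learning Algorithm

Theorem 1 concerns the expected risk; the loss on a single example is not convex. We therefore use stochastic gradients. For $0<\tau\le1$, put

$$\psi(u)=2\Phi(u/\tau)-1,\qquad C_\tau(f)=\mathbb E[g(x)\psi(f(x))].$$

The algorithm starts at any unit vector $w_1\in\mathcal W$ and makes one pass through the sample:

$$V_i=y_i\psi'(w_i\cdot x_i)\big(x_i-(w_i\cdot x_i)w_i\big),\qquad w_{i+1}=\frac{\Pi(w_i+\eta V_i)}{|\Pi(w_i+\eta V_i)|}.\tag{3}$$

It returns a vector $\hat w$ chosen uniformly from $w_1,\dots,w_n$. The next lemma allows any distribution of the feature vectors, so that we can use it again for rules.

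**Lemma 2.** *Let $\mathcal W$ be a closed convex cone whose vectors have nonnegative inner products. Suppose that $C_\tau$ has second derivative at most $\zeta\ge0$ along every arc in $\mathcal W$, parametrized by $[0,1]$, and that $\mathbb E|V_i|^2\le S^2$. If $\eta=\sqrt{2/n}/S$ and $w^*$ maximizes $C_\tau$ over the unit vectors of $\mathcal W$, then*

$$C_\tau(w^*)-\mathbb E\,C_\tau(\hat w)\le\zeta+3S/\sqrt n.$$

*Proof.* Write $w^*=w_i\cos\alpha+h\sin\alpha$, where $h$ is a unit vector orthogonal to $w_i$ and $0\le\alpha\le\pi/2$. Let $D_i=C_\tau(w^*)-C_\tau(w_i)\ge0$. Taylor's formula gives $D_i\le\alpha\,h\cdot\nabla C_\tau(w_i)+\zeta/2$. Hence

$$\mathbb E[V_i\cdot w^*\mid w_i]=\sin\alpha\;h\cdot\nabla C_\tau(w_i)\ge\tfrac2\pi D_i-\tfrac\zeta2 .$$

Since $w_i\cdot\Pi(w_i+\eta V_i)\ge1$, the normalization in (3) is a projection onto the unit ball. Neither projection increases the distance to $w^*$, so

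$$|w_{i+1}-w^*|^2\le|w_i-w^*|^2-2\eta V_i\cdot w^*+\eta^2|V_i|^2.$$

Sum over $i$ and use $|w_1-w^*|^2\le2$. The average of $\mathbb E[V_i\cdot w^*]$ is then at most $S\sqrt{2/n}$, and the claim follows. □

**Theorem 2.** *Assume (1) and (G). With $n\ge m$ binary examples and $\tau=(m/n)^{1/3}$, algorithm (3) returns nonnegative weights whose expected 0-1 risk is within $3(m/n)^{1/3}$ of that of the best hyperplane through the mean. With $n$ independent pairs of examples and any $K$, the same bound holds for the rank risk, relative to the best linear score.*

Thus $O(m/\varepsilon^3)$ examples and polynomial time suffice, and the output is a monotone linear model.

*Proof.* Let $z=x+\tau\xi$, with $\xi$ an independent standard Gaussian vector. For unit $w$,

$$C_\tau(w)=\mathbb E[g(x)\operatorname{sgn}(w\cdot z)].$$

Given $z$, the vector $x$ is Gaussian with mean $z/(1+\tau^2)$ and a fixed covariance. So $\mathbb E[g(x)\mid z]$ is nondecreasing along $\mathcal W$, and Theorem 1 gives $\zeta=0$.

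For standard normal $u$ we have $\mathbb E\psi'(u)^2\le4\tau^{-1}\varphi(0)\int\varphi^2\le1/\tau$. The component of $x$ orthogonal to $w$ is independent of $w\cdot x$, so we may take $S^2=m/\tau$. Finally,

$$|C(w)-C_\tau(w)|\le2P\big(\operatorname{sgn}(w\cdot x)\ne\operatorname{sgn}(w\cdot z)\big)=\tfrac2\pi\arctan\tau\le\tau.$$

By Lemmas 1 and 2, $\max_wC(w)-\mathbb E\,C(\hat w)\le2\tau+3\sqrt{m/(\tau n)}=5\tau$. The excess risk is half of this. □

Some restriction on the covariances is needed. If standardized attributes have all correlations equal to $-1/(m-1)$, the objects lie in the hyperplane $\sum_jx_j=0$, where no object dominates another. Any $g$ on this hyperplane extends to a monotone function, equal to $1$ above it and $-1$ below it. The lower bound for arbitrary labels then applies in dimension $m-1$.

## 5. Learning Rule Ensembles

We now drop the Gaussian assumption and let the attributes be independent with arbitrary known marginals, which may be discrete. As in Kotłowski and Słowiński (2009), a positive rule is the indicator of a conjunction of conditions $x_j\ge s_j$. A negative rule is minus the indicator of a conjunction of conditions $x_j\le s_j$.

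Fix a dictionary $r_1,\dots,r_N$ of such rules. An ensemble is a convex combination $f=\sum_ta_tr_t$. The *load* of an attribute is the total weight of the rules that use it. We call $f$ *$\lambda$-diffuse* if all loads are at most $\lambda/m$.

**Theorem 3.** *Assume (1) and independent attributes with known marginals. Suppose that every rule has at most $q$ conditions and fires with probability in $[p_0,1-p_0]$, where $p_0>0$, and that a $\lambda$-diffuse ensemble exists. From $\lceil N\sqrt m\rceil$ independent pairs of examples, one can find in polynomial time a $\lambda$-diffuse ensemble whose expected rank risk is within $O(m^{-1/8})$ of the best among such ensembles. For binary labels, the same holds for the 0-1 risk of the classifiers $\operatorname{sgn}(f-\mathbb Ef)$. The implicit constant depends only on $p_0,q,\lambda$.*

We treat both problems together. For classification, the features are $r_t-\mathbb Er_t$. For ranking, they are $r_t(x)-r_t(x')$, the label is $\operatorname{sgn}(y-y')$, and we reverse the order on the coordinates of $x'$. In either case the features are centered monotone functions of at most $2m$ independent variables, and $g$ is monotone. Each feature depends on at most $2q$ variables and changes by at most $1$ when one of them changes.

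Let $\mathcal W\subset L^2$ be the polyhedral cone generated by the diffuse combinations of features. Its elements have nonnegative inner products, by Harris's inequality for monotone functions of independent variables. Call a signed combination *light* if all its loads, computed with absolute weights, are $O(m^{-1/2})$.

Every unit vector of $\mathcal W$ is light. To see this, write $x_j$ as a nondecreasing function of a uniform variable $U_j$. Suppose the conditions of a rule $r$ hold with probabilities $p_j$, and let $p=\prod_jp_j$. Then

$$\operatorname{Cov}\Big(r,\sum_jU_j\Big)=\frac p2\sum_j(1-p_j)\ge\frac{p(1-p)}2\ge\frac{p_0}4.$$

By the Cauchy–Schwarz inequality, every ensemble has standard deviation at least $p_0/(2\sqrt m)$. After normalization, a diffuse ensemble has loads at most $2\lambda/(p_0\sqrt m)$.

The next lemma replaces rotation invariance. It uses a resampling identity of the kind used by Chatterjee (2008) in Stein's method. Monotonicity gives a favorable sign to the term involving the increments of $g$, so no smoothness of $g$ is needed.

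**Lemma 3.** *Let $f\in\mathcal W$ have unit norm, and let $h$ be light with $\mathbb E[fh]=0$. Let $B(u,v)$ have first and second partial derivatives bounded in absolute value by $M(1+v^2)$. With $B$ and $B_u$ evaluated at $(f,h)$, we have $|\mathbb E[fB-B_u]|=O(M/\sqrt m)$. If $B\ge0$, then also*

$$\mathbb E[g\,(fB-B_u)]\ge-O(M/\sqrt m).$$

*Proof.* Write $x$ for the vector of all variables, and let $x^j$ be $x$ with its $j$-th coordinate replaced by an independent copy. Put $\Delta_jF=F(x)-F(x^j)$ and $f_j=\mathbb E[f\mid x_1,\dots,x_j]$. Expanding $f=\sum_j(f_j-f_{j-1})$ and exchanging $x_j$ with its copy gives

$$\mathbb E[fF]=\tfrac12\sum_j\mathbb E[\Delta_jf_j\,\Delta_jF].\tag{4}$$

Take $F=gB$, so that $\Delta_jF=g(x)\Delta_jB+B(x^j)\Delta_jg$. Both $f_j$ and $g$ are monotone in $x_j$, whence $\Delta_jf_j\,\Delta_jg\ge0$. For $B\ge0$ we obtain

$$\mathbb E[gfB]\ge\tfrac12\sum_j\mathbb E[g\,\Delta_jf_j\,\Delta_jB].\tag{5}$$

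For $g\equiv1$, this is an equality for every $B$.

By Taylor's formula, $\Delta_jB=B_u\Delta_jf+B_v\Delta_jh+O(M(1+h^2)/m)$. Also $\mathbb Eh^4=O(1)$, by the bounded differences inequality. The right side of (5) therefore equals

$$\mathbb E[g(B_uZ_f+B_vZ_h)]+O(M/\sqrt m),\qquad Z_F=\tfrac12\sum_j\Delta_jf_j\,\Delta_jF.$$

By (4), $\mathbb EZ_f=1$ and $\mathbb EZ_h=0$.

Now change $x_i$ or its copy. The $i$-th term of $Z_h$ changes by $O(1/m)$. For $j\ne i$, the factor $\Delta_jh$ changes by at most twice the absolute weight of the features that depend on both $i$ and $j$. These amounts sum over $j$ to at most $4q$ times the load of $i$. The same holds for $\Delta_jf_j$, and all factors are $O(m^{-1/2})$. So $Z_h$ changes by $O(1/m)$, and the Efron–Stein inequality gives $\operatorname{Var}Z_h=O(1/m)$. Likewise $\operatorname{Var}Z_f=O(1/m)$. Both claims follow by Cauchy–Schwarz. □

*Proof of Theorem 3.* Consider an arc in $\mathcal W$ of angle $\alpha\le\pi/2$, parametrized by $[0,1]$. At a point $f$ of the arc, the velocity $h$ is orthogonal to $f$ and the acceleration is $-\alpha^2f$. The velocity is light, since it combines the endpoints with coefficients of size at most $\alpha/\sin\alpha\le\pi/2$.

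Put $B(u,v)=\psi'(u)(v^2+\alpha^2\tau^2)\ge0$. Since $\psi''(u)=-u\psi'(u)/\tau^2$, the second derivative of $C_\tau$ along the arc is

$$\mathbb E\big[g(\psi''(f)h^2-\alpha^2f\psi'(f))\big]=-\frac{\mathbb E[g(fB-B_u)]}{1+\tau^2}.$$

Lemma 3 with $M=O(\tau^{-3})$ gives $\zeta=O(\tau^{-3}m^{-1/2})$.

Stein's bound (Chen et al., 2011) states that the Wasserstein distance from $f$ to the standard normal law is at most the supremum of $|\mathbb E[fB(f)-B'(f)]|$ over functions with $|B'|\le1$ and $|B''|\le2$. By Lemma 3, this is $O(m^{-1/2})$. Consequently

$$|C(f)-C_\tau(f)|\le2\,\mathbb E\Phi(-|f|/\tau)\le\tau+O(\tau^{-1}m^{-1/2}).$$

Run (3) in an orthonormal basis of the span of the features. The feature vector has mean squared length at most $N$, so we may take $S^2=N/\tau^2$. For $\tau=m^{-1/8}$ and $n\ge N\sqrt m$, the smoothing error and both terms in Lemma 2 are $O(m^{-1/8})$. Rescaling the output gives a diffuse ensemble. □

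## 6. Arbitrary Thresholds

We return to assumption (G). A *linear sorting model* is a classifier of the form $1+\sum_{k=2}^K\mathbb 1[w\cdot x\ge t_k]$ with $t_2\le\dots\le t_K$. For $K=2$, this is an arbitrary linear classifier.

**Theorem 4.** *Assume (1) and (G), and let $0<\varepsilon,\delta<1/2$. With $m^{O(\log^2(K/\varepsilon))}\log(1/\delta)$ examples and time, one can find a classifier $h$, evaluable within the same time, such that with probability at least $1-\delta$,*

$$\mathbb E|y-h(x)|\le\inf_{h^\circ}\mathbb E|y-h^\circ(x)|+\varepsilon,$$

*where the infimum is over linear sorting models. The classifier $h$ need not be linear or monotone.*

The proof uses a second form of convexity. Once a direction in $\mathcal W$ is fixed, the risk is convex in the quantile at which the decision boundary crosses each line in that direction. This is useful when the direction is correlated with the optimal weights. We then show that either such a direction can be found, or a smoothed classifier is already as good as every halfspace.

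Until the last step the labels are binary. We take $\varepsilon\le1/3$ and put $L=\log(1/\varepsilon)$.

**Lemma 4.** *Let $H=\{w\cdot x\ge t\}$, with $|w|=1$, be unknown. Suppose we are given $\kappa>0$ and a unit vector $a\in\mathcal W$ with $a\cdot w\ge\kappa$. In time $m^{O(L/\kappa^2)}$ one can find, with probability at least $0.99$, a set of gain at least $\Gamma(H)-O(\varepsilon)$.*

*Proof.* Let $U=\Phi(a\cdot x)$ and $x'=x-(a\cdot x)a$. Then $U$ is uniform and independent of $x'$. Put $\bar g(v,x')=g(\Phi^{-1}(v)a+x')$ for $0<v<1$. Extend it by $-1$ for $v\le0$ and by $1$ for $v\ge1$. By (2), it is nondecreasing in $v$. Hence

$$J(Q)=\mathbb E\int_{Q(x')}^1\bar g(v,x')\,dv$$

is a concave functional of $Q$, and it is $1$-Lipschitz in $L^1$. Moreover, $J(Q)\le\Gamma(\{U\ge Q(x')\})$, with equality when $0\le Q\le1$.

Write $w=\sqrt{1-\rho^2}\,a+\rho e$, with $e$ a unit vector orthogonal to $a$ and $0\le\rho\le\sqrt{1-\kappa^2}$. Then $H=\{U\ge Q^*(x')\}$, where

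$$Q^*(x')=\Phi\Big(\frac{t-\rho\,e\cdot x'}{\sqrt{1-\rho^2}}\Big).$$

This function is obtained from $\mathbb 1[e\cdot x'\le t]$ by the Gaussian noise operator with correlation $\rho$, which multiplies Hermite coefficients of degree $j$ by $\rho^j$. Its truncation at degree $D=\lceil2L/\kappa^2\rceil$ therefore has $L^2$ error at most $\varepsilon$ and norm at most $1$. It suffices to maximize $J$ over the unit ball of polynomials of degree at most $D$. This space has dimension $N_D\le(m+1)^D$.

Replace $J$ by the concave functional $\frac1{2\varepsilon}\int_{-\varepsilon}^{\varepsilon}J(Q+c)\,dc$, which differs from it by at most $\varepsilon$. Its derivative along a normalized Hermite polynomial $h_\nu$ is

$$-\frac1{2\varepsilon}\mathbb E\Big[h_\nu(x')\int_{Q(x')-\varepsilon}^{Q(x')+\varepsilon}\bar g(v,x')\,dv\Big].$$

The part of the integral outside $(0,1)$ is known. The part inside equals $\mathbb E\big[y\mathbb 1[|U-Q(x')|\le\varepsilon]\mid x'\big]$. One example thus gives an unbiased gradient with second moment at most $N_D/\varepsilon^2$.

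Averaged projected stochastic gradient ascent on the unit ball has expected error at most $S/\sqrt n$ when this second moment is at most $S^2$ (Nemirovski et al., 2009). Take $n=\lceil N_D/\varepsilon^4\rceil$ and apply Markov's inequality. □

To find the direction, define $(TF)(z)=\mathbb EF((z+\xi)/\sqrt2)$, with $\xi$ standard Gaussian, and put

$$g_1=Tg,\qquad g_1^\pm=\max(\pm g_1,0),\qquad b_\pm=Tg_1^\pm.$$

Let $d_\pm=\pm\nabla b_\pm$. Integration by parts gives

$$d_\pm(z)=\pm\mathbb E\big[\xi\,g_1^\pm((z+\xi)/\sqrt2)\big].\tag{6}$$

In particular, $|d_\pm|\le1$. Put $\theta=\sqrt{2L}$. For a unit vector $e$, we have $e\cdot\xi\le\theta+(e\cdot\xi-\theta)^+$, and the last term has mean at most $\varphi(\theta)\le\varepsilon$. So (6) also yields

$$|d_\pm(z)|\le\theta\,(b_\pm(z)+\varepsilon),\tag{7}$$

a form of the level-one inequality (Talagrand, 1996).

**Lemma 5.** *Let $H=\{w\cdot x\ge t\}$ have the largest gain among halfspaces, where $w\in\mathcal W$ is a unit vector and $t\ge0$. Suppose that $\Gamma(H)>\max(\varepsilon,\mathbb Eg_1^+)$. Then, for some sign $\sigma$, a standard Gaussian $z$ satisfies*

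$$w\cdot d_\sigma(z)\ge(b_\sigma(z)+\varepsilon)/72\tag{8}$$

*with probability at least $\varepsilon^{10}/72^2$.*

*Proof.* Let $u$ be standard normal, and put $\Gamma=\Gamma(H)$ and $p=P(u\ge t)$. Since $\varepsilon<\Gamma\le p\le\frac12e^{-t^2/2}$, we have $t\le\theta$.

The function $G(s)=\mathbb E[g(x)\mid w\cdot x=s]$ is nondecreasing by (2). By the optimality of $t$, it is nonpositive below $t$ and nonnegative above $t$. Put $M=\mathbb E|G(u+t)|$. Because $t\ge0$, the law of $t+|u|$ has a nondecreasing likelihood ratio with respect to the law of $u$ given $u\ge t$. Hence

$$M\ge\tfrac12\mathbb EG(t+|u|)\ge\frac{\Gamma}{2p}\ge\Gamma e^{t^2/2}>\varepsilon.\tag{9}$$

Let $B_\pm(r)=\mathbb Eb_\pm(z+rw)$. Since $b_+-b_-=T^2g$,

$$B_+(r)-B_-(r)=\mathbb EG(u+r/2).$$

Differentiate at $r=2t$ and apply Chebyshev's association inequality on each half-line:

$$B_+'(2t)-B_-'(2t)=\tfrac12\mathbb E\big[|u|\,|G(u+t)|\big]\ge\tfrac12\sqrt{2/\pi}\,M\ge M/3.\tag{10}$$

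We claim that for some $r\in[0,2t]$ and some sign $\sigma$,

$$\sigma B_\sigma'(r)\ge(B_\sigma(r)+\varepsilon)/36.\tag{11}$$

If $B_+(2t)\le4M$, then $B_-(2t)\le5M$. By (10), one sign has $\sigma B'_\sigma(2t)\ge M/6$, which gives (11).

If instead $B_+(2t)>4M$, compare with $B_+(0)+\varepsilon=\mathbb Eg_1^++\varepsilon<2\Gamma$. By (9), we must have $t>0$, and $\log(B_++\varepsilon)$ increases over $[0,2t]$ by at least $\log2+t^2/2\ge t$. Its derivative is at least $1/2$ somewhere, which again gives (11).

Inequality (11) says that under $N(rw,I)$ the mean of $w\cdot d_\sigma$ is at least the mean of $(b_\sigma+\varepsilon)/36$. Since $|d_\sigma|\le1$, event (8) has probability at least $\varepsilon/72$ under this law. The likelihood ratio of $N(rw,I)$ to $N(0,I)$ has second moment $e^{r^2}\le\varepsilon^{-8}$. The Cauchy–Schwarz inequality completes the proof. □

*Proof of Theorem 4.* Consider binary labels first. Allowing infinite thresholds, compactness and Lemma 1 give an optimal halfspace $H$ with $w\in\mathcal W$. The substitution $(x,y)\mapsto(-x,-y)$ preserves (1) and (G) and changes the sign of $t$. We run the procedure on both versions of the data, so we may assume $t\ge0$. We build a list of candidate sets, starting with the empty set, which suffices if $\Gamma(H)\le\varepsilon$.

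*Estimating $g_1$.* The operator $T$ multiplies Hermite coefficients of degree $j$ by $2^{-j/2}$. A sample mean estimates each coefficient of $g$ with variance at most $1/n$. Truncate at degree $O(L)$, use $n=m^{O(L)}$ examples, and clip to $[-1,1]$. With probability at least $0.99$, this gives a function $\hat g_1$ with

$$\|\hat g_1-g_1\|_2^2\le c\,\varepsilon^{12},$$

where $c>0$ is as small an absolute constant as we wish.

*Smoothed candidates.* For standard Gaussian $\xi$, let $A_\xi=\{x:\hat g_1((x+\xi)/\sqrt2)>0\}$. The conditional mean of $g(x)$ given $(x+\xi)/\sqrt2=z$ is $g_1(z)$. Therefore

$$\mathbb E_\xi\Gamma(A_\xi)=\mathbb E\big[g_1\mathbb 1[\hat g_1>0]\big]\ge\mathbb Eg_1^+-\varepsilon.$$

Add $O(1/\varepsilon)$ independent sets $A_\xi$ to the list. Gains are at most $1$, so with probability at least $0.99$ one of them has gain at least $\mathbb Eg_1^+-2\varepsilon$. This suffices if $\Gamma(H)\le\mathbb Eg_1^+$.

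*Candidates from directions.* In the remaining case Lemma 5 applies. Draw $O(\varepsilon^{-10})$ standard Gaussian points $z$. For each point and each sign, estimate (6) by a vector $\hat d$, using $\hat g_1$ and $\lceil m/(c\varepsilon^{12})\rceil$ draws of $\xi$. Bessel's inequality bounds the bias, and averaging also over $z$ gives $\mathbb E|\hat d-d_\sigma(z)|^2\le2c\varepsilon^{12}$.

For small $c$, the probability that this error exceeds $\varepsilon/144$ is at most half the bound in Lemma 5. So with probability at least $0.99$, some trial satisfies (8) and has error at most $\varepsilon/144$. For that trial, (7) and (8) give

$$w\cdot\hat d\ge(b_\sigma(z)+\varepsilon)/144,\qquad|\hat d|\le2\theta(b_\sigma(z)+\varepsilon).$$

The vector $a=\Pi\hat d/|\Pi\hat d|$ thus satisfies $a\cdot w\ge\kappa=1/(288\theta)$. Run Lemma 4 with this $\kappa$ for every trial with $\Pi\hat d\ne0$, and add the results to the list. Since $L/\kappa^2=O(L^2)$, this takes time $m^{O(L^2)}$.

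*Selection.* With probability at least $0.9$, the list contains a set of gain at least $\Gamma(H)-O(\varepsilon)$. Repeat the construction $O(\log(1/\delta))$ times and select a candidate on fresh examples. Successively halving the list, as in median elimination (Even-Dar et al., 2006), keeps the total cost linear in $\log(1/\delta)$. Rescaling $\varepsilon$ proves the binary case.

*Several classes.* Let $y_k=1$ if $y\ge k$ and $y_k=-1$ otherwise. Each of these binary problems satisfies (1). Learn $h_k$ with accuracy $\varepsilon/K$ and failure probability $\delta/K$, and put $h=1+\sum_{k=2}^K\mathbb 1[h_k=1]$. Theorem 2 of Kotłowski and Słowiński (2009) states that

$$|y-h(x)|\le\sum_{k=2}^K\mathbb 1[y_k\ne h_k(x)].$$

For a linear sorting model this is an equality, because its $K-1$ halfspaces are nested. Summing the binary guarantees finishes the proof. □

## 7. Lower Bound

We now show that Theorem 4 cannot be made polynomial in the statistical query model (Kearns, 1998). There, an algorithm submits functions $\chi(x,y)\in[-1,1]$ and receives their expectations up to an additive error called the tolerance. We use the hidden direction method and the Legendre correction of Diakonikolas et al. (2017). The additional difficulty is that the hidden direction must respect (1).

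**Theorem 5.** *There is a constant $c>0$ such that the following holds for $0<\varepsilon<c$ and $m\ge\log^{13}(1/\varepsilon)$. Suppose that a statistical query algorithm, on every monotonically constrained binary distribution with $x\sim N(0,I)$, returns with probability at least $2/3$ a classifier whose risk is within $\varepsilon$ of that of the best linear classifier. Then it uses tolerance below $m^{-c\log(1/\varepsilon)}$ or makes at least $\exp(cm^{1/3})$ queries.*

*Proof.* Let $k$ be the largest integer for which $p=1-\Phi(10\sqrt k)$ is at least $100\varepsilon$. Then $k=\Theta(\log(1/\varepsilon))$, and we may assume that $k$ is large. Put $t=10\sqrt k$ and $\Lambda=24t$.

*A nearly monotone function with vanishing moments.* Let $P$ be the polynomial of degree less than $k$ such that

$$\int_{-\sqrt k}^{\sqrt k}P R=\int_{t-1}^tR\varphi\qquad\text{for all polynomials }R\text{ of degree less than }k.$$

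Expand $P$ in the Legendre polynomials $P_j(v/\sqrt k)$. We have $|P_j|\le1$ on $[-1,1]$ and $|P_j(v)|\le(2|v|)^j$ outside it. Hence, on $[-\sqrt k,\sqrt k]$,

$$|P/\varphi|\le k^2\,20^k\,\varphi(t-1)/\varphi(\sqrt k)\le e^{-2k}.$$

Define $\Delta$ to have Gaussian mean zero and derivative

$$\Delta'=\tfrac15\big(\mathbb 1_{[t-1,t]}-(P/\varphi)\mathbb 1_{[-\sqrt k,\sqrt k]}\big).$$

Up to a uniform $o(1)$ error, $\Delta$ is a ramp rising from $0$ to $1/5$ on $[t-1,t]$. Thus $|\Delta|\le1/4$ and $-e^{-k}\le\Delta'\le1/4$, while $\Delta\ge1/6$ on $[t,\infty)$. By integration by parts, all Hermite coefficients of $\Delta$ of degree at most $k$ vanish.

*The distributions.* For a set $S$ of $\lceil m/\Lambda^2\rceil$ attributes, let $\beta=\sqrt{|S|/(m-|S|)}$, so that $1/\Lambda\le\beta\le2/\Lambda$. The variables

$$s=\frac1{\sqrt m}\sum_jx_j,\qquad v_S=\frac1{\sqrt m}\Big(\frac1\beta\sum_{j\in S}x_j-\beta\sum_{j\notin S}x_j\Big)$$

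are independent and standard normal. Put

$$g_0=\tanh\Big(\frac s\Lambda-\frac1{12}\Big),\qquad g_S=g_0+(1-g_0^2)\Delta(v_S).$$

Then $|g_S|\le1$. With $c_j=1/\beta$ for $j\in S$ and $c_j=-\beta$ otherwise,

$$\sqrt m\,\partial_jg_S=(1-g_0^2)\Big(\frac{1-2g_0\Delta}{\Lambda}+c_j\Delta'\Big)\ge(1-g_0^2)\Big(\frac1{2\Lambda}-\max\Big\{\frac{e^{-k}}\beta,\frac\beta4\Big\}\Big)\ge0.$$

So every $g_S$ defines a monotonically constrained distribution.

Under $g_S$, the halfspace $\{v_S\ge t\}$ has gain at least $p\,\mathbb E[g_0+(1-g_0^2)/6]$. As $k$ grows, the expectation tends to a number larger than $0.08$, so this gain is at least $p/20$. Under $g_0$, every set has gain at most $P(s>2t)\le p/100$.

*Many nearly orthogonal choices.* A direct calculation gives

$$\mathbb E[v_Sv_{S'}]=(\beta+1/\beta)^2\,\frac{|S\cap S'|-|S|^2/m}{m}.$$

For independent random sets, Hoeffding's inequality bounds the absolute value of the numerator by $m^{2/3}$, except with probability $2\exp(-2m^{1/3})$. Hence there are $\lfloor\frac12\exp(m^{1/3})\rfloor$ sets whose pairwise correlations have absolute value at most $4\Lambda^2m^{-1/3}\le m^{-1/4}$. For these sets, the functions $\delta_S=g_S-g_0$ have norm at most $1$. The vanishing Hermite coefficients give $|\mathbb E[\delta_S\delta_{S'}]|\le m^{-k/4}$ for $S\ne S'$.

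*Counting.* We finish with the argument of Szörényi (2009). Put $\tau=2m^{-k/8}$. For small $c$, this is at most both $\varepsilon$ and $m^{-c\log(1/\varepsilon)}$. Suppose that $|F|\le1$ and that $|\mathbb E[\delta_SF]|>\tau$ for $J$ of our sets. Summing with signs and applying Cauchy–Schwarz gives $J^2\tau^2\le J+J^2m^{-k/4}$, so $J\le m^{k/4}$.

The expectations of a query $\chi$ under $g_S$ and $g_0$ differ by $\mathbb E[\delta_SF]$, where $F(x)=(\chi(x,1)-\chi(x,-1))/2$. Fix the algorithm's randomness, answer its $n$ queries according to $g_0$, and let $A$ be its output. For all but $(n+1)m^{k/4}$ sets $S$, these answers are valid with tolerance $\tau$, and the gain of $A$ under $g_S$ is at most

$$p/100+\tau\le p/50<p/20-\varepsilon.$$

The algorithm fails on all such $S$. Averaging over its randomness, success with probability $2/3$ requires $(n+1)m^{k/4}=\Omega(\exp(m^{1/3}))$. Since $k\log m=o(m^{1/3})$, the theorem follows. □

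## 8. Summary

We studied the computational value of the stochastic dominance assumption. For Gaussian attributes with known mean and known nonnegative covariances, it makes the rank risk and the 0-1 risk of centered linear scores geodesically convex on the nonnegative weights. Both can then be minimized in polynomial time, without any assumption that a linear model is correct. An approximate version holds for diffuse ensembles of short rules with moderate coverage on independent attributes.

For arbitrary thresholds in the Gaussian setting, monotonicity reduces the exponent of $m$ from $1/\varepsilon^2$ to $O(\log^2(1/\varepsilon))$, and statistical query algorithms cannot reduce it below order $\log(1/\varepsilon)$. We have not closed this gap. It also remains open whether the output of Theorem 4 can be made monotone at the same cost, and whether the rate in Theorem 2 can be improved to $\sqrt{m/n}$ in polynomial time.
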